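\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Hamilton Cycles in Non-Degenerate Transportation Polytopes\\ and in Simple Polytopes with Few Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the vertices of a transportation polytope can be visited, each exactly once, by a sequence of simplex pivots. It has been conjectured that the graph of every transportation polytope has a Hamilton cycle. We prove this for all non-degenerate $m\times n$ transportation polytopes with $m,n\ge 3$, apart from finitely many combinatorial types. In fact any two vertices are the ends of a Hamilton path, which can fail when $m=2$. For $m=2$ we construct a Hamilton path directly. We further show that every simple $d$-polytope with at most $(1+10^{-5})d$ facets is Hamilton-connected. This covers large non-degenerate three-way transportation polytopes. The same argument shows that sufficiently connected $K_{1,t}$-free graphs are Hamiltonian, for every fixed $t$.
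\end{abstract}

\section{Introduction}
A convex function attains its maximum over a polytope at a vertex, but the neighbors of a vertex do not reveal whether it is optimal. Exact methods therefore search among the vertices, and the classical ones require a non-degenerate polytope. With Graph Matching in mind, Byrnes \cite{Byrnes} showed how the perturbation of Orden \cite{Orden} and Liu \cite{Liu} replaces the assignment polytope by an equivalent non-degenerate transportation polytope. He suggested general transportation polytopes as the next object of study.

This note concerns the most basic question about a search of such a polytope: can it pivot through all the vertices without repeating one? For the assignment polytope the answer is yes, by Balinski and Russakoff \cite{BR}. Naddef and Pulleyblank \cite{NP} showed more generally that the graph of a $0/1$ polytope is either a hypercube or \emph{Hamilton-connected}, meaning that any two vertices are the ends of a Hamilton path. Their induction splits the vertex set between two parallel faces, and a transportation polytope need not have such a splitting. Whether all transportation polytopes are Hamiltonian is recorded as open in the survey of De Loera and Kim \cite{DK}.\footnote{It is reported in \cite{BC} that a 2019 paper of Salman and Ibrahim claims an affirmative answer. We have not examined that paper and make no use of it. Hamilton-connectedness is stronger than the property claimed there.} Baggett and Yan \cite{BY} recently settled the corresponding question for interchange graphs of $(0,1)$-matrices, which have a different vertex set.

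Our main result (Thm.~\ref{main}) is that there is a constant $d_0$ such that \emph{every non-degenerate $m\times n$ transportation polytope with $m,n\ge3$ and dimension at least $d_0$ is Hamilton-connected}. There is no other condition on the margins or on the ratio of $m$ to $n$. We do not settle the whole conjecture: we say nothing about degenerate margins or small dimensions, and for two rows we obtain only a Hamilton path (Prop.~\ref{tworows}).

The graph may have exponentially many vertices, so we cannot appeal to density. We use instead the fact that its low-dimensional faces have bounded size. This makes connectivity a local property, which a sparse random set of vertices inherits. We cover the other vertices by paths, join the paths through the random set, and insert what is left by means of triangles. The last step is an instance of the absorbing method \cite{RRS}. The joining step uses Jaeger's observation \cite{Jaeger} that two disjoint spanning trees contain a spanning Eulerian subgraph, and finds the trees by a topological theorem of Aharoni and Berger \cite{AB}. Kabela and Kaiser \cite{KK} used a related theorem to find Hamilton cycles in chordal graphs.

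Finally, we apply the joining step to polytopes about which nothing is known except the number of facets. We show that a non-degenerate linear program with a bounded feasible region and many more variables than equations has a Hamilton-connected graph (Cor.~\ref{fewfacets}).

\section{Non-Degenerate Transportation Polytopes and the Pivot Tour Theorem}
\subsection{The Transportation Polytope and its Graph}
Let $a_1,\ldots,a_m$ and $b_1,\ldots,b_n$ be positive numbers with the same sum, where $2\le m\le n$. Let $P$ be the polytope defined by
\[
\sum_{j=1}^n x_{ij}=a_i\quad(i=1,\ldots,m),\qquad \sum_{i=1}^m x_{ij}=b_j\quad(j=1,\ldots,n),\qquad x_{ij}\ge0 .
\]
It has dimension $d=(m-1)(n-1)$, and the equations have rank $r=m+n-1$. We assume throughout that $P$ is \emph{non-degenerate}: every vertex has exactly $r$ positive cells. We identify a vertex with these cells, which form a spanning tree of $K_{m,n}$. Two vertices are adjacent when their trees differ by the exchange of one cell. We write $G$ for the resulting $d$-regular graph.

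\begin{example}
Let $m=n$ and $0<t<1/n$. The margins $a=(1-t,\ldots,1-t)$ and $b=(1,\ldots,1,1-nt)$ are non-degenerate \cite{Liu}. This is the perturbed assignment polytope of \cite{Byrnes}.
\end{example}

\begin{example}
\label{cube}
Let $a=(n,2n-1)$ and $b=(2n,1,\ldots,1)$. The entries $x_{12},\ldots,x_{1n}$ range freely over $[0,1]$ and determine the others, so $P$ is a cube. Its graph is bipartite, and for $n\ge3$ it is not Hamilton-connected.
\end{example}

We use some standard facts about simple polytopes \cite{Ziegler}. The $k$-faces containing a vertex correspond to the $k$-sets of edges at that vertex, and this correspondence respects intersections. The vertices of a polytope that lie outside a proper face induce a connected graph. The graph of a $d$-polytope is $d$-connected \cite{Balinski}. We call a $2$-face a \emph{polygon}.

For a vertex $T$ and a cell $e\in T$, the vertices containing $T-e$ form a clique. Every edge of $G$ lies in exactly one clique of this kind, and the neighbors of $T$ are partitioned among $r$ of them.

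We call an edge of $G$ a \emph{transfer} if the leaving cell is the only cell of its column in the tree. Such a pivot moves a whole column from one row to another, so the definition does not depend on the direction of the pivot. All other edges are \emph{core edges}. The column degrees of a spanning tree sum to $n+(m-1)$, so at most $2(m-1)\le2\sqrt d$ of its cells lie in columns of degree at least two. Hence
\begin{equation}
\label{core}
\text{the neighbors joined to a given vertex by core edges are covered by }2\sqrt d\text{ cliques.}
\end{equation}

The next four lemmas contain the remaining geometry that we need.

\begin{lem}
\label{faces}
A face of dimension at most $4$ has at most $M:=2^{16}$ vertices.
\end{lem}
\begin{proof}
A $k$-face is supported on a connected graph with $r+k$ cells, which has fewer than $2^k$ cycles. Every edge of the face is parallel to the signed incidence vector of one of these cycles. The signs of a generic linear function on these vectors determine the orientation of all the edges, and hence the maximizing vertex. So there are at most $2^{2^k}$ vertices.
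\end{proof}

\begin{lem}
\label{detours}
If $d\ge4$, any two distinct vertices $u,v$ at distance at most $3$ are joined by $d-3$ paths, each with at most $M$ vertices, whose interiors are nonempty and pairwise disjoint.
\end{lem}
\begin{proof}
The trees on a shortest path use at most $r+3$ cells in all, so $u$ and $v$ lie in a $3$-face $F$. This face lies in $d-3$ four-dimensional faces $F'$, any two of which meet in $F$. In each $F'$ the vertices outside $F$ induce a connected graph that contains a neighbor of $u$ and a neighbor of $v$.
\end{proof}

\begin{lem}
\label{quad}
A polygon that contains two vertex-disjoint transfers is a quadrilateral.
\end{lem}
\begin{proof}
Let the transfers $e,e'$ move the columns $j,j'$, and let $y,y'$ be the coordinates of their leaving cells. Then $(y,y')$ maps $P$ into $[0,b_j]\times[0,b_{j'}]$. The image of $e$ joins the left side of this rectangle to the right side, and the image of $e'$ joins the bottom to the top. The images therefore meet, so the map is not injective on the polygon. Since $y$ and $y'$ are both non-constant there, each is an affine function of the other. Thus $y$ attains its minimum on the polygon at an end of $e$ and at an end of $e'$, and these two vertices must be adjacent. The same holds for the maximum.
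\end{proof}

\begin{lem}
\label{triangles}
Let $m\ge3$ and let $d$ be large. We can choose for each vertex $v$ a matching $B(v)$ of at least $d/6$ edges among the neighbors of $v$, so that each edge of $G$ belongs to at most two of these matchings.
\end{lem}
\begin{proof}
Identify each of the cliques described above with $\ZZ_q$, where $q$ is its size. For each such clique containing $v$, put the edges $\{v+i,v-i\}$ with $1\le i\le(q-1)/2$ into $B(v)$. An edge $\{u,u'\}$ is chosen only by the at most two solutions of $2v=u+u'$. The numbers $q-1$ for the $r$ cliques at $v$ sum to $d$, so $|B(v)|\ge(d-r)/2$. Finally, $r/d=\frac1{m-1}+\frac1{n-1}+\frac1d\le\frac23$ for large $d$.
\end{proof}

\subsection{Disjoint Choices and a Sparse Random Set}
Several times we shall have to choose many small objects so that they are disjoint. We rely on the following result.

\begin{thm}[Aharoni and Berger]
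\label{ABthm}
Let $\rk$ be the rank function of a matroid on a finite set $E$, and give each element of $E$ a nonempty \emph{label set} of at most $k$ points. Suppose that every $E'\subseteq E$ contains at least $k(\rk E-\rk(E\setminus E'))$ elements with pairwise disjoint label sets. Then there is a base whose label sets are pairwise disjoint.
\end{thm}
\begin{proof}
Let $\eta$ denote topological connectivity plus two. By \cite{AB}, a simplicial complex $\mathcal C$ on $E$ contains a base if $\eta(\mathcal C[E'])\ge\rk E-\rk(E\setminus E')$ for all $E'\subseteq E$. Take for $\mathcal C$ the families with disjoint label sets. If $E'$ contains such a family of size $\nu$, then $\eta(\mathcal C[E'])\ge\nu/k$; see \cite{AH,AB}.
\end{proof}

\begin{cor}
\label{cover}
For a set $X$ of points, let $E_X$ consist of the elements whose label sets avoid $X$. If $\rk E-\rk E_X\le|X|/k^2$ for every $X$, then there is a base whose label sets are pairwise disjoint.
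\end{cor}
\begin{proof}
Given $E'$, take a maximal family in $E'$ with disjoint label sets. Let $\nu$ be its size and $X$ the union of its label sets. Then $|X|\le k\nu$ and $E_X\subseteq E\setminus E'$, so $\rk E-\rk(E\setminus E')\le\nu/k$.
\end{proof}

\begin{cor}
\label{load}
Suppose we are given finitely many random nonempty sets, each of at most $k$ points, and every point lies in at most $1/k^2$ of them in expectation. Then we can choose one possible value of each so that the chosen sets are pairwise disjoint.
\end{cor}
\begin{proof}
Apply Cor.~\ref{cover} to the partition matroid with one class for each random set. The number of classes all of whose members meet $X$ is at most the expected number of random sets that meet $X$, which is at most $|X|/k^2$.
\end{proof}

Now suppose that the vertices of $G$ receive independent random marks, and fix a constant $C$. A \emph{local sum at $v$} is a sum $Y=Y_1+\cdots+Y_N$ with the following properties. Each $Y_j\in[0,1]$ is determined by the marks on a set $D_j$ of at most $C$ vertices within distance $C$ of $v$, and no vertex belongs to more than $N/\sqrt d$ of the sets $D_j$.

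\begin{lem}
\label{sampling}
Fix $C$ and $\varepsilon>0$, and let $d$ be large. Given at most $d^C$ local sums at each vertex, there is an outcome in which all of them satisfy $|Y-\EE Y|\le\varepsilon N$.
\end{lem}
\begin{proof}
Changing the mark of $z$ changes $Y$ by at most the number $c_z$ of sets $D_j$ that contain $z$, and $\sum_zc_z^2\le(N/\sqrt d)\,CN$. By McDiarmid's inequality \cite{McD}, a given sum fails with probability at most $2\exp(-2\varepsilon^2\sqrt d/C)$. Each failure is mutually independent of all but $d^{3C+1}$ of the others. The Lov\'asz Local Lemma \cite{AS} applies.
\end{proof}

For the rest of this subsection and the next, $m\ge3$, and $\alpha,\omega$ are two given distinct vertices. We fix the absolute constants
\[
s=900,\quad k_0=Ms^2,\quad \sigma=10^{-3},\quad \rho=\frac{\sigma^2}{200},\quad c=\frac1{10}\Big(\frac\rho2\Big)^{k_0},\quad \beta=\frac{c}{2k_0^3},\quad \ell=\Big\lceil\frac{1800}{\beta}\Big\rceil ,
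\]
and assume that $d$ is large in terms of them.

The \emph{far part} of a polygon at its vertex $v$ consists of its vertices other than $v$ and the two neighbors of $v$. Distinct polygons at $v$ have disjoint far parts, and these contain no neighbor of $v$. Call a vertex \emph{wide} if it has more than $d^{0.9}$ pairwise non-adjacent neighbors. For each edge $uv$ with $v$ wide, fix a set $J(u,v)$ of $\lfloor d^{0.9}\rfloor$ pairwise non-adjacent neighbors of $v$, other than $u$.

\begin{prop}
\label{sample}
There are disjoint sets $R,R',S$ of vertices, none containing $\alpha$ or $\omega$, and a set $R_0\subseteq R$ of \emph{centers}, such that the following hold for all vertices $v$.
\begin{enumerate}[(a)]
\item The numbers of neighbors of $v$ in $R,R',S,R_0$ are within a factor $2$ of $\rho d,\rho d,\sigma d,\beta d$ respectively.
\item At least $\sigma^2d/12$ edges of $B(v)$ have both ends in $S$.
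\item The far parts of the polygons at $v$ contain at most $\beta Md^2$ centers in all.
\item At least $c\binom ds$ of the $s$-sets of neighbors of $v$ are \emph{admissible}: they lie in $R\setminus R_0$, and the polygon at $v$ spanned by any two of them has its far part in $R'$.
\item Every other vertex within distance $3$ is joined to $v$ by at least $cd$ paths whose interiors are nonempty, disjoint, and contained in $R$.
\item For each edge $uv$, at least $cd$ polygons through $uv$ have all their other vertices in $R$.
\item If $v$ is wide and $uv$ is an edge, then at least $cd^{1.8}$ pairs from $J(u,v)$ span, together with $uv$, a $3$-face whose vertices other than $u,v$ lie in $R$.
\end{enumerate}
\end{prop}
\begin{proof}
Independently put each vertex other than $\alpha,\omega$ into $R$, $R'$, $S$ or none of them, with probabilities $\rho,\rho,\sigma$ and $1-2\rho-\sigma$. Make each vertex of $R$ a center with probability $\beta/\rho$.

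By Lemmas \ref{faces}, \ref{detours} and \ref{triangles}, each quantity in the statement is a local sum, where in (c) we divide by $M$ and in (e) we count the paths of Lemma \ref{detours}. Indeed, the sets $D_j$ are pairwise disjoint except in (d) and (g). There a vertex belongs to at most a fraction $s/d$, respectively $2/\lfloor d^{0.9}\rfloor$, of them.

At most $2N/\sqrt d$ terms of a sum involve $\alpha$ or $\omega$. Every other term has expectation $\sigma^2$ in (b), at most $\beta$ in (c), at least $(\rho/2)^{k_0}$ in (d), and at least $\rho^M$ in (e), (f) and (g). Apply Lemma \ref{sampling} with a small enough constant $\varepsilon$.
\end{proof}

Fix such sets. The next result is the heart of the proof. It says that a few vertices cannot cut $G[R]$ into many large pieces. Call a set of vertices \emph{large} if it has more than $d^{0.9}$ members.

\begin{prop}
\label{components}
For every $X\subseteq R$, the graph $G[R\setminus X]$ has at most $1+O(d^{-0.1})|X|$ large components. The implied constant is absolute.
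\end{prop}
\begin{proof}
Assume that there are at least two large components. Let $Q$ be one of them, and call the edges from $Q$ to $X$ \emph{boundary edges}. These are all the edges of $G[R]$ that leave $Q$. We show that one of the following holds.
\begin{enumerate}[(i)]
\item There are at least $d^{1.1}$ boundary edges.
\item At least $d^{0.6}$ vertices of $X$ are joined to $Q$ by core edges.
\item At least $cd/2$ vertices of $X$ are adjacent to $Q$ and are not wide.
\end{enumerate}
This suffices. At most $d|X|/d^{1.1}$ components satisfy (i). A clique meets at most one component, so by (\ref{core}) at most $2\sqrt d\,|X|/d^{0.6}$ satisfy (ii). A vertex that is not wide is adjacent to at most $d^{0.9}$ components, so at most $2d^{0.9}|X|/(cd)$ satisfy (iii).

Suppose that (i) and (ii) fail. Let $Z$ be the set of vertices that lie on more than $\sqrt d$ boundary edges, so that $|Z|\le2d^{0.6}$. The graph $G[R\setminus Z]$ is connected. To see this, take a path of $G$ between two of its vertices, and use (a) to replace each interior vertex by a neighbor in $R\setminus Z$. Consecutive vertices of the new sequence are within distance $3$, so by (e) they are equal or joined within $R\setminus Z$. Since $Q$ and the other large components are not contained in $Z$, some boundary edge avoids $Z$.

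Let $e$ be any boundary edge that avoids $Z$. Call a polygon through $e$ \emph{good} if it lies in $R$ and all of its other boundary edges are transfers disjoint from $e$. Two polygons through $e$ share only $e$. So among those that lie in $R$, at most $2\sqrt d$ have another boundary edge meeting $e$, and fewer than $d^{0.6}$ have a core boundary edge disjoint from $e$. Thus all but $3d^{0.6}$ of them are good. A cycle in $G[R]$ contains an even number of boundary edges, so every good polygon contains a boundary transfer disjoint from $e$. By (f) we obtain at least $cd-3d^{0.6}$ pairwise disjoint boundary transfers, and at least $cd/2$ of them avoid $Z$.

To prove (iii), it remains to show that if $e=uv$ is a boundary transfer that avoids $Z$, with $u\in Q$ and $v\in X$, then $v$ is not wide. Suppose it is, and write $J(u,v)=\{v_1,v_2,\ldots\}$. Let $\Pi_i$ be the polygon spanned by $e$ and $vv_i$, and let $F_{ij}$ be the $3$-face spanned by $e$, $vv_i$ and $vv_j$. By (g), there are at least $cd^{1.8}-3d^{1.5}$ pairs $\{i,j\}$ for which $F_{ij}$ lies in $R$ and both $\Pi_i$ and $\Pi_j$ are good.

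Consider such a pair. By Lemma \ref{quad}, $\Pi_i$ is a quadrilateral $uvv_iu_i$. Its boundary edges are exactly $e$ and the transfer $e_i=u_iv_i$, with $u_i\in Q$. The same holds for $\Pi_j$. We claim that $F_{ij}$ has a boundary edge other than $e,e_i,e_j$. If not, let $\Pi'$ be the second polygon of $F_{ij}$ through $e_i$. It contains another boundary edge, and it does not contain $e$, so it contains $e_j$. By Lemma \ref{quad} it is a quadrilateral. Its other two edges are not boundary edges, so they are $u_iu_j$ and $v_iv_j$. But $v_i$ and $v_j$ are not adjacent, which proves the claim.

The extra boundary edge lies in neither $\Pi_i$ nor $\Pi_j$. Any other face $F_{i'j'}$ meets $F_{ij}$ in $e$, $\Pi_i$ or $\Pi_j$, so different pairs give different edges. Hence there are at least $cd^{1.8}-3d^{1.5}$ boundary edges, contradicting the failure of (i).
\end{proof}

\subsection{The Pivot Tour Theorem}
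We first build places at which paths can be joined in any order. Let $v$ be a center. An admissible set of its neighbors defines a \emph{hub}, which consists of $v$, these $s$ neighbors, and the far parts of the polygons that they span at $v$. The center and the $s$ neighbors are the \emph{ports} of the hub. Any two ports are joined by an edge or by a path through a far part, and these paths are internally disjoint with interiors in $R'$. This is Gr\"unbaum's subdivision of a complete graph \cite{Grunbaum}.

\begin{lem}
\label{hubs}
There are pairwise disjoint hubs, one for each center. There are also pairwise disjoint edges $A(v)\in B(v)$, one for each $v\in R\cup R'$, with both ends in $S$.
\end{lem}
\begin{proof}
Each center chooses an admissible set uniformly at random. Apart from the center itself, its hub has at most $k_0$ vertices and contains no center. By (d), the hub contains a given neighbor with probability at most $s/(cd)$, and the far part of a given polygon with probability at most $s^2/(cd^2)$. By (a) and (c), a vertex that is not a center lies in at most $\beta(2s+Ms^2)/c\le1/k_0^2$ hubs in expectation. Apply Cor.~\ref{load}.

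Likewise, each $v\in R\cup R'$ chooses uniformly among the edges in (b). A vertex of $S$ lies in at most $4\rho d\cdot12/(\sigma^2d)<1/4$ chosen edges in expectation, so Cor.~\ref{load} applies again.
\end{proof}

We call $A(v)$ the \emph{absorbing edge} of $v$. If a cycle uses $A(v)$ and misses $v$, then $v$ can be inserted between the ends of $A(v)$. Let $W$ be the set of vertices outside $R\cup R'\cup\{\alpha,\omega\}$.

\begin{prop}
\label{paths}
There is a partition of $W$ into paths that uses every absorbing edge, and in which at most $4d/\ell$ neighbors of any vertex of $G$ are ends of paths.
\end{prop}
\begin{proof}
Put $w_v=1/2$ for the ends of absorbing edges, $w_v=1$ for the other vertices of $W$, and $w_v=0$ outside $W$. We first find weights $y_{uv}=y_{vu}\in[0,2/d]$ on the edges of $G[W]$ such that
\begin{equation}
\label{regular}
\sum_v y_{uv}w_v=1\qquad\text{for all }u\in W .
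\end{equation}
Start with $g_{uv}=w_uw_v/d\ge1/(4d)$. By (a), a vertex $u\in W$ has at most $3\sigma d$ neighbors $v$ with $w_v\ne1$. So its deficit $\delta_u=w_u-\sum_vg_{uv}$ lies in $[0,3\sigma]$, and the number $N_u$ of edges of $B(u)$ inside $W$ is at least $d/7$.

For each of these edges $pq$, add $\delta_u/(2N_u)$ to $g_{up}$ and to $g_{uq}$, and subtract the same amount from $g_{pq}$. This removes the deficit at $u$ and changes the sum at no other vertex. Do this for all $u\in W$. By Lemma \ref{triangles} an edge is changed at most four times, each time by at most $11\sigma/d$, so in total by less than $1/(8d)$. The weights $y_{uv}=g_{uv}/(w_uw_v)$ are then as required.

A \emph{unit} is an absorbing edge, or a vertex of $W$ that is on no absorbing edge. Independently, give each unit a uniform \emph{layer} in $\{1,\ldots,\ell\}$, and declare it \emph{spare} with probability $1/\ell$. Orient each absorbing edge at random, so that one end is its \emph{entrance} and the other its \emph{exit}. A one-vertex unit is its own entrance and exit. We regard all these choices as a mark on one vertex of the unit.

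Fix $u\in W$ and a layer $i$. By (\ref{regular}), the sum of $y_{uv}$ over the entrances $v$ of layer $i$ has expectation $1/\ell$. The sum over the non-spare entrances has expectation $(1-1/\ell)/\ell$. The same is true for exits. After multiplication by $d/2$ these are local sums with $d$ terms. Let $\theta=(1-\frac1{2\ell})/\ell$. By Lemma \ref{sampling} we may assume the following:
\begin{itemize}
\item For every $u$ and $i$, the sums over all entrances and over all exits exceed $\theta$.
\item For every $u$ and $i$, the sums over the non-spare entrances and over the non-spare exits are less than $\theta$.
\item At most $4d/\ell$ neighbors of any vertex of $G$ belong to units that are spare or are in layer $1$ or $\ell$.
\end{itemize}

Consider the bipartite subgraph of $G$ between the exits of layer $i$ and the entrances of layer $i+1$. If $U$ is a set of non-spare exits, the edges at $U$ have total weight at least $\theta|U|$ and at most $\theta|N(U)|$. By Hall's theorem some matching covers all the non-spare exits. By symmetry some matching covers all the non-spare entrances. Hence one matching covers both sets \cite{MD}.

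These matchings, for $i=1,\ldots,\ell-1$, together with the absorbing edges, partition $W$ into paths. Every end of a path belongs to a unit that is spare or is in layer $1$ or $\ell$.
\end{proof}

We can now join the paths.

\begin{thm}[Pivot Tour Theorem]
\label{main}
There is a constant $d_0$ such that the graph of every non-degenerate $m\times n$ transportation polytope with $m,n\ge3$ and $(m-1)(n-1)\ge d_0$ is Hamilton-connected. In particular it has a Hamilton cycle.
\end{thm}
\begin{proof}
Add an artificial edge $\alpha\omega$, and regard it as one more path alongside those of Prop.~\ref{paths}. It suffices to find a Hamilton cycle through this edge. We count two ends for every path, even for a path with one vertex. Then each center is adjacent to at most $9d/\ell$ ends.

A \emph{link} is a path in $G[R]$ that joins ports of two different hubs and has at most two interior vertices, none of which is a port. We regard the links as the edges of a multigraph on the hubs. Form the direct sum of three matroids. Two are copies of the graphic matroid of this multigraph, with each link labeled by its vertex set. The third is a partition matroid with one class for each end of a path. The class consists of the centers adjacent to that end, each labeled by itself. Label sets have at most four points, and we verify the hypothesis of Cor.~\ref{cover} with $k=4$.

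Let $X\subseteq R$. By (a), the number of ends all of whose adjacent centers lie in $X$ is at most
\[
\frac{(9d/\ell)\,|X|}{\beta d/2}\le\frac{|X|}{100}.
\]
Let $p$ be the number of classes into which the hubs are connected by the links that avoid $X$. We claim that
\begin{equation}
\label{classes}
p-1\le|X|/50 .
\end{equation}

Call $z\in R$ \emph{poor} if at least half of the ports adjacent to $z$ lie in $X$, and let $Y$ be the set of poor vertices. Every vertex is adjacent to at least $\beta d/2$ ports, so $|Y|\le4|X|/\beta$.

Count the adjacent pairs $(z,u)$ in which $z\in X\cup Y$ and $u$ is a port outside $X$. By (a), at most $2\rho d|X|$ of them have $z\in X$. The number with $z\in Y$ is at most the number of adjacent pairs in $Y\times X$, by the definition of poor, and so it is also at most $2\rho d|X|$. Each port has at least $\rho d/2$ neighbors in $R$. Hence at most $8|X|$ ports outside $X$ have all of these neighbors in $X\cup Y$. It follows that all but $9|X|/s=|X|/100$ of the hubs have a port $u\notin X$ with a neighbor $z\in R\setminus(X\cup Y)$.

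Let $X'$ consist of $X$ and the poor vertices that are not ports. For $u$ and $z$ as above, the component of $u$ in $G[R\setminus X']$ contains $z$ and at least $\beta d/4$ ports adjacent to $z$. So this component is large.

Moreover, all the ports in one component of $G[R\setminus X']$ belong to hubs of a single class. Indeed, assign to each port of the component itself, and to each other vertex an adjacent port outside $X$, which exists because the vertex is not poor. The ports assigned to two adjacent vertices lie in the same hub or are joined by a link that avoids $X$. By Prop.~\ref{components},
\[
p\le\frac{|X|}{100}+1+O(d^{-0.1})\,(1+4/\beta)\,|X| ,
\]
which gives (\ref{classes}) for large $d$.

Taking $X=\emptyset$ shows that the links connect all the hubs. In general, discarding the elements that meet $X$ lowers the rank by at most $2|X|/50+|X|/100<|X|/16$. By Cor.~\ref{cover} we obtain two spanning trees of links, and an adjacent center for every end, such that all these links and centers are pairwise vertex-disjoint.

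Extend each path to its two centers. The extended paths and the links of the first tree form a connected multigraph on the hubs. Its hubs of odd degree are even in number, so we can add a subset of the second tree to make every degree even. Follow an Euler tour of the result. Each time the tour passes through a hub, it arrives at one port and leaves from another, and no port is used twice. Join these two ports by their path inside the hub. The interiors of the hub paths are disjoint subsets of $R'$, while the links lie in $R$.

We obtain a cycle that contains $W$, the edge $\alpha\omega$, and every absorbing edge. Every vertex that it misses lies in $R\cup R'$. Insert each such vertex into its absorbing edge.
\end{proof}

\subsection{Two Rows}
By Ex.~\ref{cube}, Thm.~\ref{main} does not extend to $m=2$. A different argument gives a Hamilton path in that case, with no restriction on $n$.

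Order the columns so that $b_1\ge\cdots\ge b_n$, write $b(D)=\sum_{j\in D}b_j$, and let $t=a_1$. Then $P$ is the section of the box $\prod_j[0,b_j]$ by the hyperplane on which the coordinates sum to $t$. Its vertices are the edges $\{D,D+j\}$ of the $n$-cube with $b(D)<t<b(D+j)$. Two of them are adjacent when they lie in a common square of the cube.

Let $k<n$, and let $I$ be an open interval of length $b_n$ whose endpoints are not of the form $b(D)$ with $D\subseteq[k]=\{1,\ldots,k\}$. Call $D\subseteq[k]$ \emph{low}, \emph{middle} or \emph{high} according as $b(D)$ is below, in or above $I$. Adding an element to a middle set makes it high, and removing one makes it low.

An \emph{object} is a middle set, or a cube edge from a low set to a high set. Let $\Gamma(k,I)$ be the graph on the objects in which two are adjacent when they lie in a common square. A \emph{fan} is a nonempty set consisting of all the edge objects with a given low end. Every fan is a clique.

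\begin{lem}
\label{fans}
Every object is the start of a path in $\Gamma(k,I)$ that contains all the middle sets and meets every fan, and on which the members of each fan are consecutive.
\end{lem}
\begin{proof}
We use induction on $k$. For $k=0$ there is at most one object. If $\emptyset$ is low and $\{k\}$ is high, the objects form one fan. If $[k-1]$ is low and $[k]$ is high, they form a clique and lie in different fans. The lemma is clear in these cases, so we exclude them.

The objects in the \emph{first facet} ($k\notin D$) form $\Gamma(k-1,I)$, and those in the \emph{second facet} ($k\in D$) form a copy of $\Gamma(k-1,I-b_k)$. Any other object is a \emph{$k$-edge} $\{D,D+k\}$, with $\emptyset\ne D\ne[k-1]$. Since $b_k$ is the smallest of $b_1,\ldots,b_k$, a $k$-edge is adjacent to the objects $\{D,D+j\}$ for $j\in[k-1]\setminus D$, which are in its own fan. It is also adjacent to the objects $\{D+k-i,D+k\}$ for $i\in D$. In particular, if one facet has no objects then there are no $k$-edges, and induction applies directly. Assume that both facets have objects.

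From any object of the first facet we can cross to the second, directly or through one $k$-edge. From an edge $\{D,D+j\}$ we move to $\{D+k,D+k+j\}$, to $D+k$, or to the $k$-edge $\{D,D+k\}$, according as $D+k$ is low, middle or high. A middle set $D$ is nonempty, since otherwise the second facet would be entirely high. For $i\in D$ the set $D+k-i$ is middle or low, and we move to it or to the edge $\{D+k-i,D+k\}$. Crossing from the second facet to the first is symmetric.

Now start at the given object. If it is a $k$-edge, step to another member of its fan. Traverse the current facet by induction, cross to the other facet, and traverse that by induction. Each $k$-edge used is next to a member of its own fan, so the members of each fan stay consecutive.

The only possible repetition occurs when the crossing needs the $k$-edge at which we started. Then the path in the first facet begins and ends in the fan of that $k$-edge, and so lies entirely in that fan. In this case we omit that part and step from the starting object straight to the second facet.
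\end{proof}

\begin{prop}
\label{tworows}
The graph of every non-degenerate $2\times n$ transportation polytope has a Hamilton path.
\end{prop}
\begin{proof}
Take a path as in Lemma \ref{fans} for $k=n-1$ and $I=(t-b_n,t)$. The vertices of $P$ are partitioned into \emph{clusters}, one for each object. The cluster of an edge object consists of two adjacent vertices: the edge itself (on side $0$) and its translate by $n$ (on side $1$). The cluster of a middle set $D$ consists of the clique of edges $\{D,D+j\}$ with $j\in[n-1]\setminus D$ (side $0$), the clique of edges $\{D+n-i,D+n\}$ with $i\in D$ (side $1$), and their common neighbor $\{D,D+n\}$. In both cases the cluster has a Hamilton path, and we may choose it to run from any vertex of side $0$ to any vertex of side $1$.

A square that contains two objects has a low bottom corner and a high top corner, and there is one object on each of its two monotone paths. Both the square and its translate by $n$ are therefore cut by the hyperplane. The two resulting edges of $P$ join the two clusters, one on side $0$ and one on side $1$. So we can traverse the clusters of the objects on our path in order, passing from one to the next on sides $1$ and $0$ alternately.

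For each fan, let $x$ be a member on the path and let $y_1,\ldots,y_q$ be the members that are not on it. Denote sides by superscripts. Replacing the edge $x^0x^1$ by $x^0y_1^0\cdots y_q^0y_q^1\cdots y_1^1x^1$, for every fan, gives a Hamilton path of $G$.
\end{proof}

\begin{cor}
Apart from finitely many combinatorial types, the vertices of every non-degenerate transportation polytope can be listed so that consecutive vertices differ by one pivot.
\end{cor}

\section{An Application to Polytopes with Few Facets}
The proof of Thm.~\ref{main} used the bounded size of small faces to construct hubs. When every vertex lies in a large clique, cliques can serve as the hubs and no randomness is needed. This gives explicit constants, and it applies to graphs that do not come from polytopes.

\begin{thm}
\label{cliques}
Let $\Delta\ge2$, and let $H$ be a $1000\Delta$-connected graph. Suppose that every set of more than $\Delta$ neighbors of a vertex contains a clique of size $100$. Then $H$ is Hamilton-connected.
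\end{thm}
\begin{proof}
Fix distinct vertices $\alpha,\omega$ and let $H_0=H-\alpha-\omega$. Choose a maximal family of disjoint cliques of size $100$ in $H_0$, and call them \emph{blocks}. Let $L$ be the set of the remaining vertices of $H_0$, and let $L^+=L\cup\{\alpha,\omega\}$. By maximality, each vertex has at most $\Delta+2\le2\Delta$ neighbors in $L^+$. It therefore has at least $500\Delta$ neighbors in blocks.

A \emph{link} is now a path that joins two different blocks and has at most two interior vertices, all in $L$. As before, take two copies of the graphic matroid of the links. Add a partition matroid with two classes for each $v\in L^+$, each consisting of the neighbors of $v$ in blocks. Label the elements as before.

Let $X\subseteq V(H_0)$, and let $L_X$ be the set of vertices of $L^+$ whose neighbors in blocks all lie in $X$. Counting edges gives $500\Delta|L_X|\le2\Delta|X|$, so $|L_X|\le|X|/250$. Put $X'=X\cup(L_X\cap L)$, and let $p$ be the number of classes into which the blocks are connected by the links that avoid $X$.

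Every vertex of $L\setminus X'$ has a neighbor in a block and outside $X$. So, as in the proof of Thm.~\ref{main}, the blocks that meet one component of $H_0-X'$ lie in a single class. If $H_0-X'$ has more than one component, then each component has at least $500\Delta$ neighbors in $X'$. Each vertex of $X'$ is adjacent to at most $\Delta$ components, so there are at most $|X'|/500\le|X|/250$ of them. At most $|X|/100$ blocks are contained in $X$. Hence $p-1\le|X|/100+|X|/250$, and the rank falls by at most
\[
2(p-1)+2|L_X|\le0.036\,|X|\le|X|/16 .
\]
By Cor.~\ref{cover} there are two spanning trees of links, and two neighbors $\pi(v),\pi'(v)$ in blocks for each $v\in L^+$, with all the links and all these neighbors pairwise disjoint.

We now choose \emph{routes}, which are paths with their ends in blocks. Take every link of the first tree. Take $\pi(v)\,v\,\pi'(v)$ for every $v\in L$ that lies on neither tree. Take $\pi(\alpha)\,\alpha\,\omega\,\pi(\omega)$, where $\alpha\omega$ is an artificial edge. For each link of the second tree, take one of two options:
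\[
\begin{array}{l|l|l}
\text{link}&\text{first option}&\text{second option}\\ \hline
u\,u'&\text{nothing}&u\,u'\\
u\,v\,u'&\pi(v)\,v\,u&\pi(v)\,v\,u'\\
u\,v\,v'\,u'&\pi(v)\,v\,v'\,\pi(v')&u\,v\,\pi(v)\ \text{ and }\ u'\,v'\,\pi(v')
\end{array}
\]
With any choice of options, the routes are disjoint, cover $L^+$, and connect all the blocks. Changing the option for one link changes the parity of the number of route ends in exactly the blocks of $u$ and $u'$. Since the second tree is spanning, we can choose the options so that every block contains an even number of route ends.

Follow an Euler tour of the routes. At each visit to a block, join the two route ends by an edge of the block. Insert the unused vertices of each block at one of its visits. This gives a Hamilton cycle through $\alpha\omega$, and deleting that edge leaves the required path.
\end{proof}

\begin{cor}
\label{fewfacets}
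A simple $d$-polytope with $d+r$ facets is Hamilton-connected whenever $d\ge10^5r$. The same holds for every non-degenerate polytope $\{x\,|\,Ax=b,\ x\ge0\}$ of dimension $d$ with $\operatorname{rank}A=r$.
\end{cor}
\begin{proof}
A vertex misses at most $r$ facets, and each of its neighbors lies on exactly one of them. Two neighbors on the same such facet share $d-1$ facets, and so are adjacent. Thus every neighborhood is covered by $r$ cliques. The graph is $d$-connected, so Thm.~\ref{cliques} applies with $\Delta=99r$.
\end{proof}

For example, non-degenerate $m\times n$ transportation polytopes are Hamilton-connected when $m,n\ge3\cdot10^5$, so the perturbed assignment polytope is covered with an explicit bound. The corollary also applies to three-way tables of size $l\times m\times n$ with $l\le m\le n$. Axial margins have rank at most $3n$, and planar margins have rank at most $3mn$. So the non-degenerate axial polytopes are Hamilton-connected when $lm\ge4\cdot10^5$, and the non-degenerate planar ones when $l\ge4\cdot10^5$.

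\begin{cor}
For every $t\ge3$ there is a $\kappa$ such that every $\kappa$-connected graph with no induced $K_{1,t}$ is Hamilton-connected.
\end{cor}
\begin{proof}
Apply Thm.~\ref{cliques} with $\Delta$ equal to the Ramsey number $R(t,100)$.
\end{proof}

Jackson and Wormald \cite{JW} asked whether $\kappa=t+1$ forces a Hamilton cycle. A finite bound was known for $t=3$ (see \cite{KV}). We know of no earlier proof of one for $t\ge4$.

\section{Conclusions}
We have shown that, in high dimension, non-degeneracy costs nothing as far as a complete tour of the vertices is concerned. Every non-degenerate transportation polytope with at least three rows, at least three columns and large enough dimension is Hamilton-connected (Thm.~\ref{main}). So is every simple polytope with few facets relative to its dimension (Cor.~\ref{fewfacets}).

Three parts of the conjecture remain. Our constant $d_0$ is enormous, and the polytopes below it cannot be checked by computer. For two rows we do not know how to close the path of Prop.~\ref{tworows} into a cycle. For degenerate margins the graph need not be regular, and our covering by paths does not apply as it stands. In addition, Thm.~\ref{main} is an existence result. For convex maximization it would be useful to have a rule that computes the next vertex of the tour in polynomial time.

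\begin{thebibliography}{99}
\bibitem{AB} R.~Aharoni and E.~Berger, \emph{The intersection of a matroid and a simplicial complex}, Trans. Amer. Math. Soc. \textbf{358} (2006), 4895--4917.
\bibitem{AH} R.~Aharoni and P.~Haxell, \emph{Hall's theorem for hypergraphs}, J. Graph Theory \textbf{35} (2000), 83--88.
\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{BY} J.~S. Baggett and H.~Yan, \emph{Interchange graphs of $(0,1)$-matrices are maximally Hamiltonian}, arXiv:2607.13165, 2026.
\bibitem{Balinski} M.~L. Balinski, \emph{On the graph structure of convex polyhedra in $n$-space}, Pacific J. Math. \textbf{11} (1961), 431--434.
\bibitem{BR} M.~L. Balinski and A.~Russakoff, \emph{On the assignment polytope}, SIAM Rev. \textbf{16} (1974), 516--525.
\bibitem{Byrnes} K.~M. Byrnes, \emph{A non-degenerate perturbation of the assignment polytope and its application to graph matching}, arXiv preprint, 2014.
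\bibitem{DK} J.~A. De Loera and E.~D. Kim, \emph{Combinatorics and geometry of transportation polytopes: an update}, Contemp. Math. \textbf{625} (2014), 37--76.
\bibitem{Grunbaum} B.~Gr\"unbaum, \emph{On the facial structure of convex polytopes}, Bull. Amer. Math. Soc. \textbf{71} (1965), 559--560.
\bibitem{BC} \emph{Hamilton paths with prescribed ends and Hamilton cycles in bounded-composition graphs}, arXiv:2612.51064.
\bibitem{JW} B.~Jackson and N.~C. Wormald, \emph{$k$-walks of graphs}, Australas. J. Combin. \textbf{2} (1990), 135--146.
\bibitem{Jaeger} F.~Jaeger, \emph{A note on sub-Eulerian graphs}, J. Graph Theory \textbf{3} (1979), 91--93.
\bibitem{KK} A.~Kabela and T.~Kaiser, \emph{10-tough chordal graphs are Hamiltonian}, J. Combin. Theory Ser. B \textbf{122} (2017), 417--427.
\bibitem{KV} T.~Kaiser and P.~Vr\'ana, \emph{Hamilton cycles in 5-connected line graphs}, European J. Combin. \textbf{33} (2012), 924--947.
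\bibitem{Liu} F.~Liu, \emph{Perturbation of transportation polytopes}, J. Combin. Theory Ser. A \textbf{120} (2013), 1539--1561.
\bibitem{McD} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.
\bibitem{MD} N.~S. Mendelsohn and A.~L. Dulmage, \emph{Some generalizations of the problem of distinct representatives}, Canad. J. Math. \textbf{10} (1958), 230--241.
\bibitem{NP} D.~J. Naddef and W.~R. Pulleyblank, \emph{Hamiltonicity in (0-1)-polyhedra}, J. Combin. Theory Ser. B \textbf{37} (1984), 41--52.
\bibitem{Orden} A.~Orden, \emph{The transhipment problem}, Management Sci. \textbf{2} (1956), 276--285.
\bibitem{RRS} V.~R\"odl, A.~Ruci\'nski and E.~Szemer\'edi, \emph{A Dirac-type theorem for 3-uniform hypergraphs}, Combin. Probab. Comput. \textbf{15} (2006), 229--251.
\bibitem{Ziegler} G.~M. Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.
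\end{thebibliography}
\end{document}
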